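\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Kiefer's law for sample quantiles under the sharp $\varphi$-mixing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For a $\varphi$-mixing sequence with $\sum\varphi(n)/(n\sqrt{\log n})<\infty$, the remainder in the Bahadur representation is shown to be $O(n^{-3/4}(\log\log n)^{3/4})$ a.s. Stationarity is not assumed and ties are allowed. The condition on $\varphi$ is best possible. For stationary sequences we also obtain Kiefer's law with its exact constant, which contains a factor accounting for ties. With a variance normalization this law holds whenever $\varphi(n)=o((\log n)^{-1/2})$, and it can fail when $\varphi(n)=O((\log\log n)^2(\log n)^{-1/2})$. Without any mixing rate the remainder is $O(n^{-3/4+\eps})$ a.s.\\
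{\bf Keywords:} Bahadur representation; Kiefer's law; sample quantiles; $\varphi$-mixing\\
{\it AMS Mathematics Subject Classification:} 62G30, 60F15, 62F12

\section{Introduction}

Let $X_1,X_2,\ldots$ be random variables that all have distribution function $F$, and let $F_n(x)=n^{-1}\sum_{i\le n}\1(X_i\le x)$. For $0<p<1$, the population and sample quantiles are
$$\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\},\qquad \xi_{p,n}=F_n^{-1}(p).$$
Under the assumption
\begin{equation}
F\text{ is twice differentiable at }\xi_p\text{ and }f(\xi_p)=F'(\xi_p)>0,\tag{F}
\end{equation}
we study the remainder
$$R_n(p)=\xi_{p,n}-\xi_p+\frac{F_n(\xi_p)-p}{f(\xi_p)}$$
in the representation of Bahadur \cite{Bah}. Its exact size for independent observations was found by Kiefer \cite{K67}. Put $\kappa=2^{5/4}3^{-3/4}$.

\begin{theorem}[Kiefer]
If the $X_i$ are i.i.d., {\rm(F)} holds and $f'$ is bounded near $\xi_p$, then for either sign
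$$\limsup_{n\to\infty}\ \pm\frac{n^{3/4}f(\xi_p)R_n(p)}{(\log\log n)^{3/4}}=\kappa\,(p(1-p))^{1/4}\quad a.s.$$
\end{theorem}

Kiefer \cite{K70} later showed that the supremum over $p$ has order $n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$. For dependent data, upper bounds are given in \cite{Yo,YY,We} for strongly mixing sequences and in \cite{Wu,Ku} for linear processes. Our concern is the following type of dependence.

\begin{definition}
Let $\varphi(n)$ be the supremum of $|P(D'|D)-P(D')|$ over all $t\ge1$, $D\in\sigma(X_i,i\le t)$ with $P(D)>0$, and $D'\in\sigma(X_i,i\ge t+n)$. The sequence is $\varphi$-mixing if $\varphi(n)\to0$.
\end{definition}

Sen \cite{Sen} proved $R_n(p)=O(n^{-3/4}\log n)$ a.s. when $\sum n\varphi^{1/2}(n)<\infty$. Yang, Hu and Wang \cite{YHW} obtained this bound for $\varphi(n)=O(n^{-3})$, assuming that ties do not occur, and the bound $O(n^{-1/2}(\log n)^{1/2})$ for $\sum\varphi^{1/2}(n)<\infty$. The strongest earlier result known to us is due to Babu and Singh \cite{BS}. They proved both of Kiefer's orders, as upper bounds, for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$. Sun and Zhu \cite{SZ} extended their work to smoothed quantiles.

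All these conditions force $\varphi(n)=o(n^{-2})$. We shall work with
\begin{equation}
\varphi(n)=o\big((\log n)^{-1/2}\big)\tag{C1}
\end{equation}
and
\begin{equation}
\sum_{n\ge2}\frac{\varphi(n)}{n\sqrt{\log n}}<\infty.\tag{C2}
\end{equation}
Since $\varphi$ is nonincreasing, (C2) implies (C1). Both hold if $\varphi(n)=O((\log n)^{-\gamma})$ for some $\gamma>1/2$. For comparison, the condition $\sum\varphi^{1/2}(2^n)<\infty$ in the strong invariance principle of Shao \cite{Sh} corresponds to $\gamma>2$.

We prove that (C2) gives both of Kiefer's orders, and that already (C1) gives a better rate than those of \cite{Sen,YHW}. For stationary sequences we extend Theorem 1.1, constant included. Two counterexamples mark the limits of these results. The first shows that (C2) cannot be weakened. The second shows that just beyond (C1) Kiefer's order can fail even if the indicators $\1(X_i\le\xi_p)$ are i.i.d.

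The main step is Lemma \ref{key}. The classical doubling argument \cite{Ib,Br} compares variances one dyadic scale at a time, and loses about $k\varphi^{1/2}$ over $k$ scales. We treat the scales together and lose only $\sqrt k\,\varphi$. This estimate was suggested by the spectral description of absolutely regular Gaussian sequences \cite{IR}. The stopping argument in Lemma \ref{stop}(a) is of Ottaviani and John--Nirenberg type; see Peligrad \cite{Pe} for such arguments under $\varphi$-mixing. We derive the constant from a joint law of the iterated logarithm, following the approach of Deheuvels and Mason \cite{DM} to the i.i.d. case.

Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs. The letter $C$ denotes a finite constant that may change between occurrences. Unless stated otherwise, it depends only on the sequence $\varphi(\cdot)$. We write $|B|$ for the Lebesgue measure of $B$, and $N_j=2^{2^j}$.

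\section{Main results}

\begin{theorem}\label{T1}
Let $\{X_n\}$ be $\varphi$-mixing, with a common marginal distribution satisfying {\rm(F)}. The following hold with probability 1.

{\rm(i)} $R_n(p)=O(n^{-3/4+\eps})$ for every $\eps>0$.

{\rm(ii)} Under {\rm(C1)}, $R_n(p)=O(n^{-3/4}(\log n)^{\eps})$ for every $\eps>0$.

{\rm(iii)} Under {\rm(C2)}, $R_n(p)=O(n^{-3/4}(\log\log n)^{3/4})$.

{\rm(iv)} Under {\rm(C2)}, if $0<p_1<p_2<1$ and $f$ is positive with bounded derivative in a neighborhood of $[\xi_{p_1},\xi_{p_2}]$, then
$$\sup_{p_1\le p\le p_2}|R_n(p)|=O\big(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}\big).$$
\end{theorem}

For a strictly stationary sequence put $s_n^2=\operatorname{Var}\sum_{i\le n}\1(X_i\le\xi_p)$. Let $I_h$ be the open interval with endpoints $p$ and $p+h$, where $h$ has either sign, and define
$$\theta_d(h)=1+2\sum_{k=1}^dP\big(F(X_{k+1})\in I_h\mid F(X_1)\in I_h\big),$$
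$$\theta_-=\lim_{d\to\infty}\liminf_{h\to0}\theta_d(h),\qquad \theta_+=\lim_{d\to\infty}\limsup_{h\to0}\theta_d(h).$$
These numbers measure the clustering of observations near $\xi_p$. They typically coincide.

\begin{proposition}\label{P}
Let $\{X_n\}$ be strictly stationary and $\varphi$-mixing.

{\rm(i)} Under {\rm(F)}, $1\le\theta_-\le\theta_+<\infty$. If also each pair $(X_1,X_{k+1})$, $k\ge1$, has a bounded density near $(\xi_p,\xi_p)$, then $\theta_-=\theta_+=1$.

{\rm(ii)} If $F$ is continuous, then for almost every $p$
$$\theta_-=\theta_+=1+2\sum_{k\ge1}P\big(X_{k+1}=X_1\mid F(X_1)=p\big).$$
\end{proposition}

\begin{theorem}\label{T2}
Let $\{X_n\}$ be strictly stationary. Assume {\rm(F)}, {\rm(C1)} and $s_n\to\infty$. Then with probability 1, for either sign,
$$\kappa\sqrt{\theta_-}\le\limsup_{n\to\infty}\ \pm\frac{nf(\xi_p)R_n(p)}{s_n^{1/2}(\log\log n)^{3/4}}\le\kappa\sqrt{\theta_+}.$$
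\end{theorem}

\begin{theorem}\label{T3}
Let $\{X_n\}$ be strictly stationary. Assume {\rm(F)} and {\rm(C2)}. Then $\sigma=\lim s_n/\sqrt n$ exists in $[0,\infty)$ and with probability 1, for either sign,
$$\kappa\sqrt{\sigma\theta_-}\le\limsup_{n\to\infty}\ \pm\frac{n^{3/4}f(\xi_p)R_n(p)}{(\log\log n)^{3/4}}\le\kappa\sqrt{\sigma\theta_+}.$$
\end{theorem}

Thus the order is exact whenever $\sigma>0$, and the constant is exact whenever $\theta_-=\theta_+$. In particular, if $F$ is continuous and there are no ties, the constant is $\kappa\sqrt\sigma$ for almost every $p$ at which (F) holds.

The next theorem shows that (C2) is the sharp rate condition in Theorems \ref{T1}(iii) and \ref{T3}.

\begin{theorem}\label{T4}
Let $\psi(n)\ge1/n$ be nonincreasing with $\sum_{n\ge2}\psi(n)/(n\sqrt{\log n})=\infty$. There is a strictly stationary $\varphi$-mixing sequence with uniform marginals, bivariate densities at most $4$ and $\varphi(n)=O(\psi(n))$, such that for every $p\in(0,1)$, with probability 1,
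\begin{equation}\label{fail}
\limsup_{n\to\infty}\frac{n^{3/4}|R_n(p)|}{(\log\log n)^{3/4}}=\infty.
\end{equation}
\end{theorem}

In this example $s_n^2/n\to\infty$, which the normalization of Theorem \ref{T2} absorbs. A second obstruction comes from the local oscillation of $F_n$. It shows that (C1) is sharp for Theorem \ref{T2} up to a factor $(\log\log n)^2$.

\begin{theorem}\label{T5}
For each $p\in(0,1)$ there is a strictly stationary sequence with uniform marginals, bivariate densities at most $4$ and $\varphi(n)=O((\log\log n)^2(\log n)^{-1/2})$, such that the variables $\1(X_i\le p)$ are i.i.d. and \eqref{fail} holds with positive probability.
\end{theorem}

\section{Preliminary lemmas}

Let $\{U_i\}$ be a $\varphi$-mixing sequence of uniform variables on $(0,1)$. Put $\cF_t=\sigma(U_1,\ldots,U_t)$, with $\cF_0$ trivial, and fix $g_0$ with $\varphi(g_0)\le1/16$.

If an event $D$ and a variable $Y$ are determined by $(U_i)_{i\ge t+g}$, then almost surely
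\begin{equation}\label{mix1}
|P(D|\cF_t)-P(D)|\le\varphi(g),\qquad |E(Y|\cF_t)-EY|\le2\varphi(g)\|Y\|_\infty.
\end{equation}
Truncating $Y$ at $a\varphi(g)^{-1/2}$ gives
\begin{equation}\label{mix2}
|E(Y|\cF_t)-EY|\le4a\varphi(g)^{1/2}\qquad\text{if }E(Y^2|\cF_t)\le a^2\text{ a.s.}
\end{equation}
The correlation of $Y$ with an $\cF_t$-measurable variable is at most $2\varphi(g)^{1/2}$ in modulus \cite[Theorem 17.2.3]{IL}. Suppose that $Y_1,\ldots,Y_r$ are centered and depend on successive blocks of indices at mutual distance at least $g$. Repeated halving then yields
\begin{equation}\label{orth}
E\Big(\sum_{j\le r}Y_j\Big)^2\le\big(1+2\varphi(g)^{1/2}\big)^{\lceil\log_2r\rceil}\sum_{j\le r}EY_j^2.
\end{equation}
These facts and the next lemma do not use the marginal law.

\begin{lemma}\label{stop}
For $t_0<i\le t_1$ let $Z_i$ be a centered function of $U_i$ with $|Z_i|\le b$, where $b>0$. Put $S(t,u)=\sum_{t<i\le u}Z_i$ and $S_t^*=\max_{t\le u\le t_1}|S(t,u)|$. Suppose $E|S(t,u)|\le s$ for $t_0\le t\le u\le t_1$, and set $\Gamma=32s+(2g_0+1)b$. Then for $t_0\le t\le t_1$:

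{\rm(a)} $E(\exp(S_t^*/\Gamma)|\cF_t)\le5$.

{\rm(b)} If $g\ge1$ and $|E(S(u,(u+g)\wedge t_1)|\cF_u)|\le b'$ a.s. for all $u$, then
$$|E(S(t,t_1)|\cF_t)|\le3\varphi(g)\Gamma+2b'.$$
\end{lemma}

\begin{proof}
(a) Let $a=16s+g_0b$. Discarding $g_0$ summands and using Markov's inequality and \eqref{mix1}, we get $P(|S(u,t_1)|>a\,|\,\cF_u)\le1/8$ for all $u$. Let $\tau_t$ be the first $u>t$ with $|S(t,u)|>2a$, or $\infty$ if there is none. If $\tau_t=u$ and $|S(u,t_1)|\le a$, then $|S(t,t_1)|>a$. Hence
$$\tfrac78P(\tau_t\le t_1|\cF_t)\le\tfrac18,\qquad\text{that is,}\qquad P(\tau_t\le t_1|\cF_t)\le\tfrac17.$$
Also $|S(t,\tau_t\wedge t_1)|\le2a+b=\Gamma$. Restarting at $\tau_t$, we obtain $P(S_t^*>k\Gamma|\cF_t)\le7^{-k}$ by induction on $k$. Since $\sum_{k\ge0}e^{k+1}7^{-k}<5$, part (a) follows.

(b) Let $M=\max_t\|E(S(t,t_1)|\cF_t)\|_\infty$. Values of $t$ with $t+g\ge t_1$ contribute at most $b'$. For the others put $\tau=\tau_{t+g}$ and write
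$$S(t+g,t_1)=Y+Y',\qquad Y=S(t+g,\tau\wedge t_1),\quad Y'=S(\tau\wedge t_1,t_1).$$
Conditioning at time $\tau$ gives $|E(Y'|\cF_t)|\le M/7$, and therefore $|EY|=|EY'|\le M/7$. The variable $Y$ is bounded by $\Gamma$ and depends only on $(U_i)_{i>t+g}$. By \eqref{mix1},
$$M\le b'+2\varphi(g)\Gamma+2M/7,$$
which proves (b).
\end{proof}

For a Borel set $B\subset(0,1)$ define $Z_i^B=\1(U_i\in B)-|B|$, $S_B(t,u)=\sum_{t<i\le u}Z_i^B$, and
$$W_B(m,N)=\sup_{t\ge0}\ \max_{0\le l\le N}\frac{ES_B(t,t+l)^2}{\max(l,m)},\qquad W_B(N)=W_B(1,N).$$
Trivially $W_B(N)\le N|B|$. Since $E|S_B(t,t+l)|\le2l|B|$, Lemma \ref{stop}(a) gives
\begin{equation}\label{count}
E(S_B(t,t+l)^2|\cF_t)\le C(1+l|B|)^2.
\end{equation}
Inserting this in the identity
\begin{equation}\label{expand}
ES_B(t,t+l)^2=\sum_{t<i\le t+l}E\big[(Z_i^B)^2+2\,\1(U_i\in B)S_B(i,t+l)\big],
\end{equation}
we obtain
\begin{equation}\label{sparse}
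W_B(N)\le C|B|(1+N|B|).
\end{equation}

\begin{lemma}\label{bern}
Let $x\ge1$ and $n\ge2$.

{\rm(a)} In the notation of Lemma \ref{stop}, suppose $t_1-t_0\le n$ and $ES(t,u)^2\le v(u-t)+b^2$ for all $t\le u$. Then
$$P\big(S_{t_0}^*>C(\sqrt{nvx}+bx)\big)\le e^{-x}.$$

{\rm(b)} Let $I$ be an interval such that $W_B(n)\le v|B|$ for all its subintervals $B$. Then for $t\ge0$, with the supremum taken over these subintervals,
$$P\Big(\max_{l\le n}\sup_B|S_B(t,t+l)|>C\big(\sqrt{nv|I|x}+(x+\log n)\log n\big)\Big)\le e^{-x}.$$
\end{lemma}

\begin{proof}
(a) Let $K=\lceil x\rceil$. The claim is trivial if $K>n$. Otherwise split $(t_0,t_1]$ into $K$ blocks of length at most $2n/K$. Lemma \ref{stop}(a) applies on each block with $s=\sqrt{2nv/K}+b$. Successive conditioning gives $E\exp(S^*_{t_0}/\Gamma)\le5^K$, so $P(S_{t_0}^*>3K\Gamma)\le e^{-K}$.

(b) Bisect $I$ repeatedly, down to level $\lceil\log_2n\rceil$. Apply (a), with $b=1$ and $x+j+2$ in place of $x$, to each of the $2^j$ cells of level $j$. The exceptional probabilities add up to less than $e^{-x}$. An interval made of cells of the last level is a disjoint union of at most two cells of each level. Summing the bounds over the levels proves the claim for such intervals. Any other subinterval lies between two of these, possibly empty, whose lengths differ by at most $2/n$. This adds at most $2$.
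\end{proof}

In the stationary case write $c_{AB}(l)=l^{-1}E[S_A(0,l)S_B(0,l)]$.

\begin{lemma}\label{key}
Let $1\le g\le m\le N$ be integers with $m\ge2$ and $\eta:=\varphi(g)\sqrt{\log N}\le1$. For Borel sets $A,B$ put $w_A=W_A(m,N)$, $w_B=W_B(m,N)$ and
$$\Delta_{AB}=\eta\sqrt{w_Aw_B}+(1+g|B|)\sqrt{w_A/m}+(1+g|A|)\sqrt{w_B/m}.$$

{\rm(a)} For all $t_0\ge0$, $\ N^{-1}ES_B(t_0,t_0+N)^2\le(1+m/N)W_B(m,m)+C\Delta_{BB}$.

{\rm(b)} In the stationary case, $\ |c_{AB}(N)-c_{AB}(m)|\le C\Delta_{AB}+3(m/N)\sqrt{w_Aw_B}$.

{\rm(c)} There is $\eta_0>0$, depending only on $g_0$, such that $\eta\le\eta_0$ implies
$$W_B(m,N)\le CW_B(m,m)+C(1+g|B|)^2/m.$$
\end{lemma}

\begin{proof}
Set $Z_i^A=Z_i^B=0$ for $i\notin(t_0,t_0+N]$, and denote the resulting sums by $\tilde S_A,\tilde S_B$. Define
$$Q(l)=\frac1{lN}\sum_{t\in\mathbb Z}E\big[\tilde S_A(t,t+l)\tilde S_B(t,t+l)\big]=\frac1N\sum_{i,j}\Big(1-\frac{|i-j|}l\Big)_+EZ_i^AZ_j^B.$$
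Then $Q(\infty)=N^{-1}E[S_A(t_0,t_0+N)S_B(t_0,t_0+N)]$. We claim that
\begin{equation}\label{Q}
|Q(\infty)-Q(m)|\le C\Delta_{AB}.
\end{equation}
Cutting each window of length $2l$ in the middle gives
$$Q(2l)-Q(l)=\frac1{2lN}\sum_{t_0<t<t_0+N}E\big[\tilde S_A(t-l,t)\tilde S_B(t,t+l)+\tilde S_B(t-l,t)\tilde S_A(t,t+l)\big].$$
Fix such a $t$, and put
$$l_k=2^km,\qquad Y_k^-=l_k^{-1/2}\tilde S_A(t-l_k,t),\qquad Y_k^+=l_k^{-1/2}\tilde S_B(t,t+l_k).$$
By symmetry in $A$ and $B$, \eqref{Q} follows from
\begin{equation}\label{scales}
\Big|\sum_{k\ge0}EY_k^-Y_k^+\Big|\le C\Delta_{AB}.
\end{equation}

Let $k^*$ be the least integer of the form $2^q-1$ with $k^*\ge2\log_2N$. Let $\mathcal K=\{k_0,\ldots,k_1\}$ with $k_1<k^*$. We first show that almost surely
\begin{equation}\label{ell2}
\Big(\sum_{k\in\mathcal K}\big(E(Y_k^+|\cF_t)\big)^2\Big)^{1/2}\le C\varphi(g)\sqrt{w_B}+C(1+g|B|)\,l_{k_0}^{-1/2}.
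\end{equation}
Take real numbers $a_k$ with $\sum_{k\in\mathcal K}a_k^2\le1$. Consider the blocks $D_{k_0}=(t,t+l_{k_0}]$ and $D_k=(t+l_{k-1},t+l_k]$ for $k_0<k\le k_1$. In the sum $\sum a_kY_k^+$, the coefficient of $Z_i^B$ for $i\in D_k$ is $\beta_kl_k^{-1/2}$, where
$$\beta_k=\sum_{k\le j\le k_1}a_j2^{-(j-k)/2}.$$
Young's inequality gives $\sum\beta_k^2\le16$.

We apply Lemma \ref{stop}(b) to this weighted sum. Its summands are bounded by $b=4l_{k_0}^{-1/2}$. Since $|Z_i^B|\le\1(U_i\in B)+|B|$, \eqref{count} allows $b'=Cb(1+g|B|)$. To find $s$, take the weighted sum over any interval of indices and split it into its parts in the blocks $D_k$. The part in $D_k$ has second moment at most $\beta_k^2w_B$. Blocks whose indices have the same parity are at distance at least $m$. Moreover $\varphi(m)\le(\log N)^{-1/2}$ and $k^*\le C\log N$, so the factor in \eqref{orth} is bounded. Thus $s=C\sqrt{w_B}$ is admissible.

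Lemma \ref{stop}(b) now bounds $|\sum a_kE(Y_k^+|\cF_t)|$ by the right side of \eqref{ell2}. Letting $(a_k)$ run through a countable dense subset of the unit ball proves \eqref{ell2}.

The $Y_k^-$ are $\cF_t$-measurable and $E(Y_k^-)^2\le w_A$. Partition $[0,k^*)$ into the sets $\mathcal K=[2^q-1,2^{q+1}-1)$. By \eqref{ell2} and the Cauchy--Schwarz inequality,
$$\Big|\sum_{k<k^*}EY_k^-Y_k^+\Big|\le C\sum_{q:\,2^q\le k^*}\sqrt{2^qw_A}\,\Big(\varphi(g)\sqrt{w_B}+\frac{1+g|B|}{\sqrt{m\,2^{2^q-1}}}\Big)\le C\Delta_{AB}.$$
For $k\ge k^*$ use $|EY_k^-Y_k^+|\le\sqrt{w_Aw_B}\,N/l_k$. As $2^{k^*}\ge N^2$ and $w_B\le N$, these terms sum to at most $2\sqrt{w_A/m}$. This proves \eqref{scales} and \eqref{Q}.

The sum defining $Q(m)$ involves $N-m+1$ windows contained in $(t_0,t_0+N]$ and $2(m-1)$ truncated windows. This gives (a) and (b). Applying (a) to every length between $m$ and $N$ yields
$$w_B\le2W_B(m,m)+C\eta w_B+C(1+g|B|)\sqrt{w_B/m},$$
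and (c) follows.
\end{proof}

\begin{lemma}\label{var}
For all Borel sets $B$ with $|B|>0$, all $n\ge2$ and all $\eps>0$:

{\rm(a)} $W_B(n)\le C_\eps n^\eps|B|$.

{\rm(b)} Under {\rm(C1)}, $W_B(n)\le C_\eps(\log n)^\eps|B|$, and $W_B(n)\le C|B|$ if $n\le|B|^{-8}$.

{\rm(c)} Under {\rm(C2)}, $W_B(n)\le C|B|$. In the stationary case $c_{BB}(n)$ also converges.
\end{lemma}

\begin{proof}
For (a), split the sum into residue classes modulo a large fixed $g$ and apply \eqref{orth} to each class.

Assume (C1) and put $h=|B|$. For small $h$, Lemma \ref{key}(c) applies with $g=m=\lceil1/h\rceil$ and $N=\lfloor h^{-8}\rfloor$. Together with \eqref{sparse}, it gives $W_B(N)\le Ch$. For the remaining $h$ use $W_B(N)\le Nh$. This proves the second assertion of (b).

Next put
$$v_j=1+W_B(N_j)/h,\qquad \gamma_j=\varphi(N_{j-3})\sqrt{\log N_{j+1}}+1/N_{j-3}.$$
Condition (C1) gives $\gamma_j\to0$. Let $j_0$ be a large constant independent of $B$, and let $j_1$ be the least $j\ge j_0$ with $N_{j-1}\ge h^{-2}$. Either $j_1=j_0$ or $N_{j_1}<h^{-8}$. In both cases $v_{j_1}\le C$.

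For $j\ge j_1$ and $N_j\le N\le N_{j+1}$, use Lemma \ref{key}(a) with $m=N_{j-1}$ and $g=N_{j-3}=m^{1/4}$. Here $m/N\le1/g$ and $(1+gh)(mh)^{-1/2}\le2/g$. Therefore $v_{j+1}\le v_j+C\gamma_jv_{j+1}$. As $j_0$ is large,
$$v_{j+1}\le v_j\exp(2C\gamma_j).$$
It follows that $v_j\le C_\eps2^{\eps j}$, which completes (b).

Grouping the terms with $N_{j-1}<n\le N_j$ shows that (C2) is equivalent to $\sum2^{j/2}\varphi(N_j)<\infty$. So under (C2) we have $\sum\gamma_j<\infty$ and $v_j\le C$. Finally, Lemma \ref{key}(b) gives $|c_{BB}(N)-c_{BB}(N_{j-1})|\le C\gamma_j$ for $N_j\le N\le N_{j+1}$ and $j\ge j_1$. Hence $c_{BB}(n)$ converges.
\end{proof}

In the next two lemmas $\{U_i\}$ is strictly stationary and satisfies (C1). We put $A=(0,p]$ and assume $s_n^2=ES_A(0,n)^2\to\infty$. The numbers $\theta_\pm$ are defined with $U_i$ in place of $F(X_i)$.

We use a theorem of Ibragimov \cite[Theorem 18.2.3]{IL}: if the variances of the partial sums of a stationary square integrable $\varphi$-mixing sequence tend to infinity, they equal $nL(n)$ for a slowly varying function $L$ on $(0,\infty)$. Thus $s_n^2=nL(n)$, $L(n)=n^{o(1)}$ and $\max_{l\le n}s_l\sim s_n$.

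Let $I=I(n)$ be an interval with one endpoint $p$ and length $h=n^{-1/2+o(1)}$.

\begin{lemma}\label{cov}
{\rm(a)} If $m=n^{1/2+o(1)}$, then $L(m)\sim L(n)$, and $W_A(m,n)\le CL(n)$ for large $n$.

{\rm(b)} $\theta_-\le\liminf c_{II}(n)/h\le\limsup c_{II}(n)/h\le\theta_+$.

{\rm(c)} Uniformly for $n^{3/4}\le l\le n$,
$$c_{AA}(l)\sim L(n),\qquad c_{II}(l)\sim c_{II}(n),\qquad c_{AI}(l)=o\big(\sqrt{L(n)h}\big).$$
\end{lemma}

\begin{proof}
Let $g=\lceil n^{1/8}\rceil$, so that $\varphi(g)\sqrt{\log n}\to0$. For $m=n^{1/2+o(1)}$ we have $W_A(m,m)\sim L(m)$ and $g^2/m=o(L(m))$. Lemma \ref{key}(c) gives $W_A(m,n)\le CL(m)$. Lemma \ref{key}(b) then gives $L(l)\sim L(m)$ uniformly for $n^{3/4}\le l\le n$. This proves (a) and the first part of (c).

Fix an integer $M\ge2$, and take $m'=\lceil1/(Mh)\rceil$ and $m=M^2m'$. Then $m'h\to1/M$ and $mh\to M$. By Lemma \ref{var}(b), $W_I(n)\le Ch$. So Lemma \ref{key}(b) gives, uniformly for $n^{3/4}\le l\le n$,
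\begin{equation}\label{down}
\frac{|c_{II}(l)-c_{II}(m)|}h+\frac{|c_{AI}(l)-c_{AI}(m)|}{\sqrt{L(n)h}}\le CM^{-1/2}+o(1).
\end{equation}
For fixed $d$ and $i\le m-d$, \eqref{mix2} and \eqref{count} give $|E(S_I(i+d,m)|\cF_i)|\le CM\varphi(d)^{1/2}$. Hence, by \eqref{expand},
$$\Big|\frac{c_{II}(m)}h-1-2\sum_{k=1}^dP(U_{k+1}\in I\mid U_1\in I)\Big|\le CM\varphi(d)^{1/2}+o(1).$$
Let $n\to\infty$, then $d\to\infty$, then $M\to\infty$. With \eqref{down} this proves (b). Since $\theta_-\ge1$, \eqref{down} also gives the second part of (c).

To estimate $c_{AI}(m)$, split $(0,m]$ into $M^2$ blocks of length $m'$. Let $\nu$ be the number of visits to $I$ in the first block. By \eqref{sparse}, $E\nu^2\le Cm'h$. By Lemma \ref{stop}(a), $\|S_A(0,m')\|_4\le Cs_{m'}$. H\"older's inequality bounds the covariance of the two sums over one block:
$$|E[S_A(0,m')\nu]|\le\|S_A(0,m')\|_4\|\nu\|_2P(\nu>0)^{1/4}\le CM^{-1/4}m'\sqrt{L(n)h}.$$
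For two different blocks, remove from the $A$-sum the $g$ terms nearest to the other block. The covariance is then at most
$$C\big(\varphi(g)^{1/2}s_{m'}+g\big)\sqrt{m'h}=o\big(m'\sqrt{L(n)h}\big)$$
in modulus. Thus $|c_{AI}(m)|\le(CM^{-1/4}+o(1))\sqrt{L(n)h}$. Now use \eqref{down} and let $M\to\infty$.
\end{proof}

\begin{lemma}\label{mdp}
For arbitrary integers $t_n\ge0$ put
$$\mathbf Y_n=\frac1{\sqrt{2\log\log n}}\Big(\frac{S_A(t_n,t_n+n)}{s_n},\ \frac{S_I(t_n,t_n+n)}{\sqrt{nc_{II}(n)}}\Big).$$

{\rm(a)} If $r>1$, then $P(|\mathbf Y_n|\ge r)\le(\log n)^{-r}$ for large $n$.

{\rm(b)} If an open set $\mathcal O\subset\mathbb R^2$ meets the open unit disc, then for large $n$ we have $P(\mathbf Y_n\in\mathcal O|\cF_{t_n})\ge1/\log n$ a.s.
\end{lemma}

\begin{proof}
Put $\ell=\log\log n$ and fix $\lambda\in\mathbb R^2$. Constants in this proof may depend on $\lambda$. The variable $2\ell\langle\lambda,\mathbf Y_n\rangle$ is a sum of $n$ centered terms, each bounded by $n^{-1/4+o(1)}$. For small $\eps>0$, split it into $K=\lceil\ell/\eps^2\rceil$ consecutive block sums $T_j$, whose lengths differ by at most one. Let $\mathcal G_j$ be the past of the $j$th block.

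By Lemma \ref{cov}(c), $ET_j^2\to2|\lambda|^2\eps^2$ uniformly in $j$. By Lemmas \ref{var}(b) and \ref{cov}, sums over subintervals of a block have second moment at most $C\eps^2$. Hence Lemma \ref{stop}(a) holds with $\Gamma\le C\eps$. For small $\eps$ it gives
$$E(e^{2|T_j|}|\mathcal G_j)\le5,\qquad E|T_j|^3e^{|T_j|}\le C\eps^3.$$
Removing the first $\lceil n^{1/8}\rceil$ terms changes $T_j$ by $o(1)$ in $L^\infty$. So \eqref{mix2} and Taylor's formula give, in $L^\infty$ and uniformly in $j$,
$$E(e^{T_j}|\mathcal G_j)=Ee^{T_j}+o(1)=1+|\lambda|^2\eps^2+O(\eps^3)+o(1).$$
Condition successively on the blocks, let $n\to\infty$, and then let $\eps\to0$. We obtain
$$\ell^{-1}\log E\big(e^{2\ell\langle\lambda,\mathbf Y_n\rangle}\big|\cF_{t_n}\big)\to|\lambda|^2\quad\text{in }L^\infty.$$

Take any $D_n\in\cF_{t_n}$ with $P(D_n)>0$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the laws of $\mathbf Y_n$ under $P(\cdot|D_n)$ satisfy the large deviation principle with speed $\ell$ and rate function $|y|^2$. The choice $D_n=\Omega$ gives (a). If (b) failed for infinitely many $n$, taking $D_n$ to be the event on which it fails would contradict the lower bound of this principle.
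\end{proof}

Let $G_n$ be the empirical distribution function of $U_1,\ldots,U_n$, and put
$$e_n(t)=n(G_n(t)-t),\qquad u_n=G_n^{-1}(p),\qquad r_n=n(u_n-p)+e_n(p).$$

\begin{lemma}\label{inv}
We always have
\begin{equation}\label{sand}
e_n(p)-e_n(u_n)\le r_n\le e_n(p)-e_n(u_n-).
\end{equation}
Let $0<H<\min(p,1-p)$ and $\omega=\sup_{|t-p|\le H}|e_n(t)-e_n(p)|$. If $|e_n(p)|+\omega<nH$, then $p-H<u_n\le p+H$ and $|r_n|\le\omega$.
\end{lemma}

\begin{proof}
Inequality \eqref{sand} restates $G_n(u_n-)\le p\le G_n(u_n)$. The last hypothesis gives $G_n(p-H)<p<G_n(p+H)$, and the rest follows.
\end{proof}

The last lemma provides the sequences used in both counterexamples. Its proof draws on known tools for chains of infinite order: regeneration \cite{CFF}, square summable variations \cite{JO}, and relative entropy bounds \cite{GT}.

\begin{lemma}\label{ex}
Let $c_k\ge0$ for $k\ge1$, with $\sum c_k^2\le1/4$. There is a strictly stationary sequence $\{\zeta_i\}$ with values $\pm1$, mean zero and nonnegative covariances, such that for all $n,K\ge1$
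\begin{equation}\label{exphi}
\varphi(1)\le C\Big(\sum_kc_k^2\Big)^{1/2},\qquad \varphi(n)\le(1-2^{-K-1})^{n-1}+C\Big(\sum_{k>K}c_k^2\Big)^{1/2},
\end{equation}
\begin{equation}\label{exvar}
E(\zeta_1+\cdots+\zeta_n)^2\ge\frac n4\sum_{k:\,2^k\le n/2}c_k.
\end{equation}
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\rho_1,\rho_2,\ldots$ be i.i.d. nonnegative integers with $P(\rho_t\ge k)=2^{-k-1}$ for $k\ge1$. Let $V_t$ be i.i.d. uniform variables independent of them. Start from $\zeta_u=\rho_u=0$ for $u\le0$. With $\sgn0=0$, define for $t\ge1$
$$\chi_{k,t}=\1(\rho_u<k\text{ for }t-2^k\le u<t),\qquad \mu_t=\sum_{k\ge1}c_k2^{-k/2}\chi_{k,t}\sgn(\zeta_{t-2^k}+\cdots+\zeta_{t-1}).$$
Then $|\mu_t|\le1/2$. Put $\zeta_t=1$ if $V_t>(1-\mu_t)/2$, and $\zeta_t=-1$ otherwise. Thus $\zeta_t$ has conditional mean $\mu_t$ given the past.

\emph{Mixing.} Take two arbitrary histories of $(\zeta,\rho)$ up to a time $\tau$, both with $\rho_\tau\ge K$, and extend them by the same values. A term of $\mu_{\tau+i}$ can distinguish the two histories only if its window contains $\tau$. If $k\le K$, such a term vanishes. So the two values of $\mu_{\tau+i}$ differ by at most
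$$\delta(i)=2\sum_{k>K,\ 2^k\ge i}c_k2^{-k/2}.$$
Grouping $i$ dyadically and using Young's inequality gives $\sum_i\delta(i)^2\le C\sum_{k>K}c_k^2$.

The relative entropy of two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $\frac43(\mu-\mu')^2$. By the chain rule and Pinsker's inequality, the two laws of the whole future after $\tau$ are within $C(\sum_{k>K}c_k^2)^{1/2}$ in total variation. For $K=0$ this holds for any two histories, which gives the first bound in \eqref{exphi}.

For the second bound, start from two histories and wait for the first subsequent $\tau$ with $\rho_\tau\ge K$. The waiting time has the same law for both, and it exceeds $n-1$ with probability $(1-2^{-K-1})^{n-1}$.

The same estimate shows that the laws of $(\zeta_{r+i})_{i\ge1}$ form a Cauchy sequence in total variation as $r\to\infty$. Their limit is stationary and inherits \eqref{exphi}. It suffices to check the other properties before passing to this limit.

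\emph{Variance.} Condition on the whole sequence $\rho$. The law of $\zeta$ is then invariant under a change of sign, and each $\zeta_t$ is a nondecreasing function of the $V_i$. By Harris's inequality \cite{Ha}, nondecreasing functions of $\zeta$ are nonnegatively correlated. In particular $E\zeta_t=0$ and $E\zeta_t\zeta_u\ge0$.

Let $\Phi$ be convex, let $T$ be a sum of some of $\zeta_1,\ldots,\zeta_{t-1}$, and let $\zeta'$ be an independent fair sign. Still conditionally on $\rho$,
$$E\Phi(T+\zeta_t)-E\Phi(T+\zeta')=\tfrac12E\big[\mu_t(\Phi(T+1)-\Phi(T-1))\big]\ge0.$$
Replace the summands one at a time by fair signs, beginning with the last. This shows that a sum of $l$ consecutive $\zeta_t$, $t\ge1$, has conditional mean modulus at least that of $l$ independent fair signs. The latter is at least $\sqrt{l/3}$.

Now
$$E(\zeta_{r+1}+\cdots+\zeta_{r+n})^2=n+2\sum_{r<u<t\le r+n}E\mu_t\zeta_u.$$
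After expanding $\mu_t$, all terms are nonnegative. Keep those with $t-r>n/2$, $2^k\le n/2$ and $u\ge t-2^k$. Since $E\chi_{k,t}\ge1/2$, each such pair $(t,k)$ contributes at least $c_k/(2\sqrt3)$ to the sum. This gives \eqref{exvar}.
\end{proof}

\section{Proofs of main results}

We first pass to uniform variables. Let $V_i$ be i.i.d. uniform and independent of $\{X_i\}$, and put
$$U_i=F(X_i-)+V_i\big(F(X_i)-F(X_i-)\big).$$
Then $U_i$ is uniform and $X_i=F^{-1}(U_i)$ a.s. Adjoining an independent i.i.d. sequence preserves stationarity and the coefficients $\varphi(n)$, so Section 3 applies.

Under (F), the function $F$ is continuous and strictly increasing near $\xi_p$. Hence $U_i$ may replace $F(X_i)$ in the definition of $\theta_\pm$. Moreover $F_n(\xi_p)=G_n(p)$ and $\xi_{p,n}=F^{-1}(u_n)$. By Taylor's formula, when $u_n\to p$,
\begin{equation}\label{taylor}
nf(\xi_p)R_n(p)=r_n+O\big(n(u_n-p)^2\big).
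\end{equation}
Under the assumptions of Theorem \ref{T1}(iv), this is uniform in $p\in[p_1,p_2]$.

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Let $N=2^k$ and $N/2<n\le N$. By Lemma \ref{var}, $W_B(N)\le v|B|$ for all $B$. Here $v\ge1$ equals $C_\eps N^\eps$ in case (i), $C_\eps(\log N)^\eps$ in case (ii), and $C$ in cases (iii) and (iv). We may assume $\eps<1/2$.

Apply Lemma \ref{bern}(b) with $I=(0,1)$ and $x=2\log\log N$. By the Borel--Cantelli lemma there is a constant $C_1$ such that, almost surely for large $k$,
$$\max_{n\le N}\sup_t|e_n(t)|\le C_1\sqrt{Nv\log\log N}.$$
Thus Lemma \ref{inv} applies with $H=7C_1\sqrt{v\log\log N/N}$. Using Lemma \ref{bern}(b) again, now with $I=[p-H,p+H]$, we find that almost surely for large $k$
$$|r_n|\le C\sqrt{NvH\log\log N}\le Cv^{3/4}N^{1/4}(\log\log N)^{3/4}.$$
The error in \eqref{taylor} is $O(v\log\log N)$, which is of smaller order. This proves (i)--(iii).

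For (iv), choose at most $N$ intervals of length $3H$ so that each $[p-H,p+H]$ with $p_1\le p\le p_2$ lies in one of them. Apply Lemma \ref{bern}(b) to each with $x=2\log N$. Almost surely for large $k$, this gives $\sup_p|r_n|\le C\sqrt{NH\log N}$, as required.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P}]
By \eqref{count}, $1\le\theta_d(h)\le C(1+d|h|)$. So $1\le\theta_-\le\theta_+\le C$. If the pairs have bounded densities, each conditional probability in $\theta_d(h)$ is $O(|h|)$. This proves (i).

For (ii), fix $k$ and put $q_\delta(u)=P(|U_{k+1}-U_1|\le\delta\mid U_1=u)$ for $\delta\in\{0,1,\frac12,\frac13,\ldots\}$. If $0<|h|\le\delta$, then
$$\frac1{|h|}\int_{I_h}q_0\le P(U_{k+1}\in I_h\mid U_1\in I_h)\le\frac1{|h|}\int_{I_h}q_\delta.$$
Almost every $p$ is a Lebesgue point of all the $q_\delta$ and satisfies $q_\delta(p)\downarrow q_0(p)$ as $\delta\downarrow0$. At such $p$ the middle term tends to $q_0(p)$. Finally, $\{U_{k+1}=U_1\}$ and $\{X_{k+1}=X_1\}$ agree almost surely when $F$ is continuous.
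\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Fix a small $\eps>0$ and a number $\Lambda>1$. Let $m=m_k=\lfloor\Lambda^k\rfloor$, and let $t_k$ be integers with $0\le t_k\le\eps m_k$. The constants $C$ below do not depend on these choices. Put
$$\ell_k=\log\log m,\qquad a_k=s_m\sqrt{2\ell_k},\qquad h_k=a_k/m,\qquad d_k=\sqrt{2a_k\ell_k}=s_m^{1/2}(2\ell_k)^{3/4}.$$
Note that $h_k=m^{-1/2+o(1)}$ and $d_k=o(a_k)$. With $\bar e_k(u)=S_{(0,u]}(t_k,t_k+m)$, define
$$y_k=\frac{\bar e_k(p)}{a_k},\qquad z_k(x)=\frac{\bar e_k(p+xh_k)-\bar e_k(p)}{d_k},\quad|x|\le3.$$

\emph{Step 1: almost sure estimates.} We use Lemma \ref{bern} with deviation parameter $2\ell_k$, so the exceptional probabilities are summable in $k$. By Lemma \ref{var}(b), part (b) of Lemma \ref{bern} applies with $v=C$ to subintervals of $[p-3h_k,p+3h_k]$ over at most $m$ time steps.

Cover $[-3,3]$ by finitely many overlapping subintervals of length at most $2\delta$. We find that almost surely, for every rational $\delta>0$ and all large $k$,
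\begin{equation}\label{mod}
|z_k(x)-z_k(x')|\le C\sqrt\delta\qquad\text{whenever }|x-x'|\le\delta.
\end{equation}
In particular $|z_k|\le C$ for large $k$.

Let $\mathcal N_k=[t_k+m,\ t_k+m+2\eps m]$. Apply Lemma \ref{bern} on the time intervals $(0,t_k]$ and $(t_k+m,t_k+m+2\eps m]$. For the set $A=(0,p]$, Lemma \ref{cov}(a) permits $v=CL(m)$ and $b^2=CL(m)\lceil\sqrt m\rceil$ in part (a), and then $b\ell_k=o(a_k)$. Hence almost surely, for large $k$ and all $n\in\mathcal N_k$,
\begin{equation}\label{near}
\Big|\frac{e_n(p)}{a_k}-y_k\Big|+\sup_{|x|\le3}\Big|\frac{e_n(p+xh_k)-e_n(p)}{d_k}-z_k(x)\Big|\le C\sqrt\eps.
\end{equation}

For fixed $x\ne0$, let $I$ be the interval between $p$ and $p+xh_k$, and put $\vartheta_k(x)=c_{II}(m)/|I|$. By Lemma \ref{cov}(b), all limit points of $\vartheta_k(x)$ lie in $[\theta_-,\theta_+]$. Up to the sign of its second coordinate,
\begin{equation}\label{vec}
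\Big(y_k,\ \frac{z_k(x)}{\sqrt{\vartheta_k(x)|x|}}\Big)
\end{equation}
is the vector of Lemma \ref{mdp} for the block $(t_k,t_k+m]$. Part (a) of that lemma and the Borel--Cantelli lemma give, almost surely for all rational $x$ with $0<|x|\le3$,
\begin{equation}\label{disc}
\limsup_{k\to\infty}\Big(y_k^2+\frac{z_k(x)^2}{\theta_+|x|}\Big)\le1.
\end{equation}

\emph{Step 2: the remainder.} Let $k$ be large and $n\in\mathcal N_k$. By \eqref{near} and \eqref{disc}, $|e_n(p)|\le2a_k$ if $\eps$ is small. For $H=3h_k$, the oscillation $\omega$ in Lemma \ref{inv} is at most $Cd_k$. That lemma therefore applies and gives $|r_n|\le Cd_k$. Consequently
$$\frac{u_n-p}{h_k}=\frac mn\cdot\frac{r_n-e_n(p)}{a_k}=-y_k+O(\sqrt\eps).$$
Combine \eqref{sand}, \eqref{near} and \eqref{mod}, the last with $\delta$ of order $\sqrt\eps$. This yields
$$|r_n/d_k+z_k(-y_k)|\le C\eps^{1/4}.$$
The error in \eqref{taylor} is $n^{o(1)}=o(d_k)$, and $s_n/s_m=1+O(\eps)$ by regular variation. So almost surely, for large $k$ and all $n\in\mathcal N_k$,
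\begin{equation}\label{red}
\Big|\frac{nf(\xi_p)R_n(p)}{s_n^{1/2}(2\log\log n)^{3/4}}+z_k(-y_k)\Big|\le C\eps^{1/4}.
\end{equation}

\emph{Step 3: upper bound.} Take $\Lambda=1+\eps$ and $t_k=0$. Then the sets $\mathcal N_k$ cover all large integers. Consider a subsequence along which $y_k\to y$, so that $|y|\le1$. Use \eqref{disc} at rational points $x\ne0$ approaching $-y$, together with \eqref{mod}. Along this subsequence we get
$$\limsup z_k(-y_k)^2\le\theta_+|y|(1-y^2)\le\frac{2\theta_+}{3\sqrt3}.$$
Since $2^{3/4}(2/(3\sqrt3))^{1/2}=\kappa$, the upper bound follows from \eqref{red} on letting $\eps\to0$ along a sequence.

\emph{Step 4: lower bound.} Take $\Lambda=1+1/\eps$ and $t_k=m_1+\cdots+m_{k-1}$, so that $t_k\le\eps m_k$. Let $x=-3^{-1/2}$. The vector \eqref{vec} is $\cF_{t_{k+1}}$-measurable, and $\sum_k1/\log m_k=\infty$. By Lemma \ref{mdp}(b) and L\'evy's conditional Borel--Cantelli lemma, both points $(3^{-1/2},\pm(2/3)^{1/2})$ of the unit circle are almost surely limit points of \eqref{vec}.

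Along the corresponding subsequences $-y_k\to x$, so $z_k(-y_k)-z_k(x)\to0$ by \eqref{mod}. Hence, for either sign,
$$\limsup_{k\to\infty}\ \pm z_k(-y_k)\ge\Big(\frac{2\theta_-}{3\sqrt3}\Big)^{1/2}.$$
Use \eqref{red} with $n=t_{k+1}$ and let $\eps\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
The limit $\sigma$ exists by Lemma \ref{var}(c). If $\sigma>0$, apply Theorem \ref{T2}.

Suppose $\sigma=0$ and fix $\delta>0$. For some $b\ge1$ we have $s_l^2\le\delta l+b^2$ for all $l$. Lemma \ref{bern}(a) gives $\max_{n\le N}|e_n(p)|\le C\sqrt{\delta N\log\log N}$ almost surely for large $N=2^k$. Repeat the proof of Theorem \ref{T1}(iii) with $H$ a large constant multiple of $\sqrt{\delta\log\log N/N}$. The oscillation satisfies
$$\omega\le C\delta^{1/4}N^{1/4}(\log\log N)^{3/4}=o(NH).$$
So Lemma \ref{inv} applies and $|r_n|\le\omega$ for $N/2<n\le N$. As $\delta$ is arbitrary, the normalized remainder tends to zero.
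\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Grouping terms as in Lemma \ref{var} gives $\sum_j2^{j/2}\psi(N_{j+2})=\infty$. Choose $b_j\downarrow0$, with $b_0\le1/2$, so slowly that
$$\alpha_j=\min\{\psi(N_{j+2}),\,b_j2^{-j/2}\}$$
still satisfies $\sum2^{j/2}\alpha_j=\infty$. Put $c_k=(\alpha_j-\alpha_{j+1})2^{-j/2}$ for $2^j\le k<2^{j+1}$, $j\ge0$. Then
$$\sum_{k\ge2^j}c_k^2\le\alpha_j^2,\qquad\sum_kc_k=\sum_j2^{j/2}(\alpha_j-\alpha_{j+1})\ge\frac14\sum_j2^{j/2}\alpha_j=\infty.$$
Let $\{\zeta_i\}$ be given by Lemma \ref{ex}. For $N_{j+1}\le n<N_{j+2}$, take $K=2^j$ in \eqref{exphi}. This gives
$$\varphi(n)\le\exp\big(-(n-1)/(2\sqrt n)\big)+C\alpha_j.$$
Hence $\varphi(n)=O(\psi(n))$, and (C1) holds.

Take i.i.d. uniform variables $V_i$ independent of $\{\zeta_i\}$, and set $X_i=(V_i+\1(\zeta_i=-1))/2$. This sequence is stationary, has uniform marginals and bivariate densities at most $4$, and obeys the same bound on $\varphi$. Also
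$$P(X_i\le p\mid\zeta)=p+\min(p,1-p)\zeta_i.$$
By \eqref{exvar}, $s_n^2/n\to\infty$. The lower bound in Theorem \ref{T2} now gives \eqref{fail}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T5}]
\emph{Construction.} For $j\ge j_0$ put $n_j=N_{j+3}$ and $h_j=n_j^{-1/2}=N_{j+1}^{-2}$. Let $\zeta^{(j)}$ be independent sequences from Lemma \ref{ex}, where for the $j$th sequence $c_k=j^22^{-j}$ if $2^j\le k<2^{j+1}$, and $c_k=0$ otherwise. By \eqref{exphi}, their mixing coefficients satisfy
$$\varphi_j(n)\le\min\Big\{Cj^22^{-j/2},\ \Big(1-\frac1{2N_{j+1}}\Big)^{n-1}\Big\}.$$
Take $j_0$ so large that, for all $j\ge j_0$, the lemma applies, $\varphi_j(1)\le1/100$ and $p+4h_j<1$. Define
$$B_j^+=(p+h_j,\,p+2h_j],\qquad B_j^-=(p+3h_j,\,p+4h_j],\qquad B_j=B_j^+\cup B_j^-.$$
Let $\pi$ interchange $B_j^+$ and $B_j^-$ by translation for each $j$, and fix all other points. This map preserves Lebesgue measure.

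Let $V=\{V_i\}$ be i.i.d. uniform and independent of all $\zeta^{(j)}$. Let $\nu_j(t)$ be the number of $i\le t$ with $V_i\in B_j$. If $V_i\notin\bigcup_jB_j$, put $X_i=V_i$. If $V_i\in B_j$, let $X_i$ be the point of $\{V_i,\pi V_i\}$ that lies in $B_j^+$ or in $B_j^-$, according as $\zeta^{(j)}_{\nu_j(i)}$ is $+1$ or $-1$.

The sequence $\{X_i\}$ is stationary, because the $\zeta^{(j)}$ are stationary, mutually independent and independent of $V$. Its marginals are uniform, since the signs have mean zero. Its bivariate densities are at most $4$, since $X_i\in\{V_i,\pi V_i\}$. The indicators $\1(X_i\le p)=\1(V_i\le p)$ are i.i.d.

\emph{Mixing rate.} Let $D\in\sigma(X_i,i\le t)$ and $D'\in\sigma(X_i,i\ge t+n)$. Total variation is subadditive for product measures, so
$$|P(D\cap D'|V)-P(D|V)P(D'|V)|\le P(D|V)\sum_j\varphi_j\big(1+\nu_j(t+n-1)-\nu_j(t)\big).$$
The variables $P(D|V)$, $P(D'|V)$ and the last sum depend on disjoint stretches of $V$. For $P(D'|V)$ this uses the stationarity of the $\zeta^{(j)}$. Take expectations, recalling that $\nu_j(n-1)$ is binomial with parameters $n-1$ and $2h_j$. We get
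$$\varphi(n)\le\sum_j\min\big\{Cj^22^{-j/2},\ \exp(-(n-1)n_j^{-3/4})\big\}.$$
Use the first bound when $n_j>n$ and the second otherwise. This gives $\varphi(n)=O((\log\log n)^2(\log n)^{-1/2})$.

\emph{The remainder.} Use the notation of Lemma \ref{inv} with $U_i=X_i$, so that $r_n=nR_n(p)$. Let $n=n_j$, $h=h_j$, $\nu=\nu_j(n)$ and $T_j=\sum_{r\le\nu}\zeta_r^{(j)}$. For $p+2h<t<p+3h$,
$$\#\{i\le n:X_i\in(p,t]\}=\#\{i\le n:V_i\in(p,t]\setminus B_j\}+\tfrac12(\nu+T_j).$$
Lemma \ref{bern}(b), applied to $V$ on $(p,p+4h]$, therefore gives, uniformly in these $t$,
\begin{equation}\label{jump}
e_n(t)-e_n(p)=\tfrac12T_j+O_P(n^{1/4}).
\end{equation}

The event
$$\Omega_j=\{-e_n(p)/\sqrt n\in(2.2,\,2.8),\ \sqrt n\le\nu\le3\sqrt n\}$$
depends only on $V$. By the central limit theorem and the law of large numbers, its probability has a positive limit. Put $\tau_j^2=E(T_j^2|V)$. On $\Omega_j$, \eqref{exvar} and \eqref{orth} with $g=1$ give
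$$\tfrac14j^2\sqrt n\le\tau_j^2\le C\nu^{3/2}\le Cn^{3/4}.$$
The covariances of $\zeta^{(j)}$ are nonnegative, so given $V$ we may use Lemma \ref{stop}(a) with $s=\tau_j$, $b=1$ and $g_0=1$. It gives $E(T_j^4|V)\le C\tau_j^4$ on $\Omega_j$, with $C$ absolute. By the Paley--Zygmund inequality, $P(|T_j|\ge\tau_j/2\mid V)$ is bounded below on $\Omega_j$ by a positive absolute constant.

On $\Omega_j$ the right side of \eqref{jump} is $o_P(\sqrt n)$. So on $\Omega_j$, outside an event of probability $o(1)$, we have $G_n(p+2.1h)<p<G_n(p+2.9h)$. There $u_n\in(p+2.1h,p+2.9h]$, and \eqref{sand} and \eqref{jump} give $r_n=-T_j/2+O_P(n^{1/4})$. It follows that
$$\liminf_{j\to\infty}P\big(|r_{n_j}|\ge j\,n_j^{1/4}/10\big)>0.$$
By Fatou's lemma, infinitely many of these events occur with positive probability. Since $\log\log n_j\sim j\log2$, this proves \eqref{fail}.
\end{proof}

\begin{thebibliography}{99}\small
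\bibitem{BS} G.J. Babu and K. Singh, On deviations between empirical and quantile processes for mixing random variables, J. Multivariate Anal. 8 (1978), 532--549.
\bibitem{Bah} R.R. Bahadur, A note on quantiles in large samples, Ann. Math. Statist. 37 (1966), 577--580.
\bibitem{Br} R.C. Bradley, A sufficient condition for linear growth of variances in a stationary random sequence, Proc. Amer. Math. Soc. 83 (1981), 586--589.
\bibitem{CFF} F. Comets, R. Fern\'andez and P.A. Ferrari, Processes with long memory: regenerative construction and perfect simulation, Ann. Appl. Probab. 12 (2002), 921--943.
\bibitem{DM} P. Deheuvels and D.M. Mason, A functional LIL approach to pointwise Bahadur--Kiefer theorems, in: Probability in Banach Spaces 8, Birkh\"auser, 1992, 255--266.
\bibitem{DZ} A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
\bibitem{GT} C. Gallesco and D.Y. Takahashi, Mixing rates for potentials of non-summable variations, arXiv:2006.06824.
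\bibitem{Ha} T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960), 13--20.
\bibitem{Ib} I.A. Ibragimov, A remark on the central limit theorem for dependent random variables, Teor. Veroyatnost. i Primenen. 20 (1975), 134--140.
\bibitem{IL} I.A. Ibragimov and Yu.V. Linnik, Independent and Stationary Sequences of Random Variables, Wolters-Noordhoff, 1971.
\bibitem{IR} I.A. Ibragimov and Yu.A. Rozanov, Gaussian Random Processes, Springer, 1978.
\bibitem{JO} A. Johansson and A. \"Oberg, Square summability of variations of $g$-functions and uniqueness of $g$-measures, Math. Res. Lett. 10 (2003), 587--601.
\bibitem{K67} J. Kiefer, On Bahadur's representation of sample quantiles, Ann. Math. Statist. 38 (1967), 1323--1342.
\bibitem{K70} J. Kiefer, Deviations between the sample quantile process and the sample df, in: Nonparametric Techniques in Statistical Inference, Cambridge Univ. Press, 1970, 299--319.
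\bibitem{Ku} R. Kulik, Bahadur--Kiefer theory for sample quantiles of weakly dependent linear processes, Bernoulli 13 (2007), 1071--1090.
\bibitem{Pe} M. Peligrad, An invariance principle for $\varphi$-mixing sequences, Ann. Probab. 13 (1985), 1304--1313.
\bibitem{Sen} P.K. Sen, On the Bahadur representation of sample quantiles for sequences of $\varphi$-mixing random variables, J. Multivariate Anal. 2 (1972), 77--95.
\bibitem{Sh} Q.M. Shao, Almost sure invariance principles for mixing sequences of random variables, Stochastic Process. Appl. 48 (1993), 319--334.
\bibitem{SZ} S. Sun and W. Zhu, Some asymptotic properties between smooth empirical and quantile processes for dependent random variables, Teor. Veroyatnost. i Primenen. 66 (2021), 565--580.
\bibitem{We} M. Wendler, Bahadur representation for $U$-quantiles of dependent data, J. Multivariate Anal. 102 (2011), 1064--1079.
\bibitem{Wu} W.B. Wu, On the Bahadur representation of sample quantiles for dependent sequences, Ann. Statist. 33 (2005), 1934--1963.
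\bibitem{YY} S. Yang and K. Yu, A note on the Bahadur representation of sample quantiles for mixing random variables, manuscript, Brunel University Research Archive.
\bibitem{YHW} W. Yang, S. Hu and X. Wang, The Bahadur representation for sample quantiles under dependent sequence, arXiv:1901.04127.
\bibitem{Yo} K. Yoshihara, The Bahadur representation of sample quantiles for sequences of strongly mixing random variables, Statist. Probab. Lett. 24 (1995), 299--304.
\end{thebibliography}
\end{document}
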